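\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}{Definition}[section]
\newtheorem{prob}{Problem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\avb}{\mathsf{avb}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\Susp}{\mathsf{Susp}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\Thr}{\mathsf{Thr}}
\newcommand{\Cons}{\mathsf{Cons}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Down}{\mathsf{Down}}
\newcommand{\swdp}{\mathsf{SWDP}}
\newcommand{\podp}{\mathsf{PODP}}
\newcommand{\Ack}{\mathsf{ACK}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\up}{{\uparrow}}
\newcommand{\eps}{\varepsilon}

\title{The Complexity of Pure Subgame-Perfect Equilibria in Concurrent Shortest-Path and Mean-Payoff Games\\ with Unobserved Actions}
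\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study subgame-perfect equilibria in deterministic concurrent games where strategies are pure and agents observe states but not actions. We ask whether such an equilibrium exists, and whether there is one that meets given cost bounds, meets a social welfare bound, or is Pareto optimal. For shortest-path objectives with non-negative integer weights, all four problems are decidable and Ackermann-complete, and they remain so when every weight is $1$. With arbitrary non-negative integer weights and a fixed number $n\ge 3$ of agents, they are complete for the $n$-th fast-growing class $\FF_n$. In particular, they are Tower-complete for three agents. They are elementary for two agents, and also when the author of every visible deviation can be identified. For mean-payoff objectives, all four problems are undecidable with three agents.
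\end{abstract}

\section{Introduction}

Rational synthesis looks for a joint behaviour of autonomous agents that none of them wishes to abandon. A game may have many equilibria of very different quality, so a designer wants a \emph{relevant} one, for instance one with high social welfare or a Pareto optimal outcome. The designer also wants the threats that sustain it to be credible. A Nash equilibrium (NE) may rely on punishments that no agent would be willing to carry out. A subgame-perfect equilibrium (SPE) does not, because it is an equilibrium after every history.

For turn-based games with quantitative reachability objectives, deciding whether there is a relevant SPE is $\mathsf{PSPACE}$-complete~\cite{BBGRV,BBGT}. Bhaduri~\cite{Bhaduri} took the relevant equilibrium problems to concurrent games, for pure NE and Boolean objectives, and proposed SPE and quantitative objectives as directions for further work. We settle these problems for SPE with shortest-path and mean-payoff objectives. We keep the model of \cite{BBMU,Bhaduri}: transitions are deterministic, strategies are pure, and a strategy sees the sequence of states but not the actions that produced it.

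In this model a deviation may have several \emph{suspects}, and a single continuation has to deter all of them. For NE, the set of suspects only shrinks from then on. For SPE, the continuation must itself be protected against new groups of suspects. A lower bound on the costs of one group can therefore force a lower bound on the costs of a second group, then of a third, and so on. These chains of threats can compute, with the agents' costs serving as counters. The relevant parameter is the largest number of suspects of one deviation, which we call the \emph{ambiguity} of the game.

We consider four problems: (i) SPE Existence, (ii) Constrained SPE Existence, (iii) the Social Welfare Decision Problem ($\swdp$), and (iv) the Pareto Optimal Decision Problem ($\podp$). Table~\ref{tab:results} gives our results, each of which holds for all four. The shortest-path problems are decidable but have no primitive recursive algorithm. From three agents on, each further agent raises the complexity by exactly one level of the fast-growing hierarchy. If actions are observed, the ambiguity is at most $1$ and the complexity is elementary. For mean payoff, where the turn-based constrained problem is $\mathsf{NP}$-complete~\cite{BRV}, three agents already give undecidability.

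\begin{table}[t]
\centering
\begin{tabular}{|l|l||l|}
\hline
\textbf{Objective} & \textbf{Class of games} & \textbf{Complexity}\\
\hline
Shortest path, weights in $\N$ & all & $\Ack$-complete\\
 & at most $n$ agents, $n\ge3$ fixed & $\FF_n$-complete\\
 & ambiguity at most $k$, $k\ge2$ fixed & $\FF_{k+1}$-complete\\
 & two agents, or ambiguity at most $1$ & elementary\\
\hline
Shortest path, unit weights & all & $\Ack$-complete\\
\hline
Mean payoff & three agents, ambiguity $2$ & undecidable\\
\hline
\end{tabular}
\caption{Existence, constrained existence, $\swdp$ and $\podp$ for pure SPE with unobserved actions}
\label{tab:results}
\end{table}

\subsection{Related Work}

Suspects were introduced by Bouyer et al.~\cite{BBMU}, who used them to classify pure NE problems for $\omega$-regular objectives. Bouyer~\cite{Bouyer} extended the approach to public signals, and Bhaduri~\cite{Bhaduri} applied it to social welfare and Pareto optimality. Pure NE of concurrent games with shortest-path costs were studied by Klimo\v{s} et al.~\cite{KLST}. These results concern NE, where punishments need not be equilibria.

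The closest results on SPE are those of Brihaye et al.~\cite{BBGRV,BBGT} for turn-based games with unit weights, of Brice et al.~\cite{BRV} for turn-based mean-payoff games, and of Bertrand et al.~\cite{BMSS} for concurrent congestion games with visible moves. In all of them the deviator is known, so a threat is a single number. Here it is a vector. Our description of SPE outcomes as a greatest fixed point adapts the self-generation principle of Abreu et al.~\cite{APS} and the iterated elimination of plays in \cite{BBMR}. Our contribution to the upper bound is to compute this fixed point and to bound its convergence tightly. For this we use descending chains of downward-closed sets, in the spirit of Lazi\'c and Schmitz~\cite{LS}, and the decomposition of bad sequences in Figueira et al.~\cite{FFSS}.

Our lower bounds use Schnoebelen's method~\cite{Schnoebelen} of weakly computing a fast-growing function and then its inverse. The encoding of counters by prime powers is Minsky's~\cite{Minsky}. Storing a number in two opposite payoffs is a device from the undecidability proofs of Ummels and Wojtczak~\cite{UW} and Bouyer et al.~\cite{BMS}, and the latter also exploit unobserved actions. Those proofs are about randomised NE. Ours involves no randomness.

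\section{Preliminaries}

\subsection{Notation}

Vectors are compared componentwise, and adding a number to a vector adds it to each component. We write $a\ominus b$ for $\max(a-b,0)$. For a sequence $\pi$, we write $\pi[t]$ for its element at position $t\ge0$, $\pi[0,t]$ for the prefix ending there, and $\pi_{\ge t}$ for the suffix starting there.

Let $F_0(x)=x+1$, $F_{h+1}(x)=F_h^{x+1}(x)$ and $F_\omega(x)=F_{x+1}(x)$, where exponents denote iteration. Every elementary function is bounded by a fixed iterate of $F_2$. For $3\le h\le\omega$, the class $\FF_h$ of Schmitz~\cite{Schmitz} contains the problems decidable in time $F_h(p(N))$ on inputs of size $N$, for some $p$ from a level below $h$ of the extended Grzegorczyk hierarchy. Hardness refers to reductions from those lower levels. The class $\FF_3$ is $\mathsf{TOWER}$ and $\FF_\omega$ is $\Ack$. These classes form a strict hierarchy and are closed under complement. All reductions that we construct are elementary.

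\subsection{Concurrent Game Structures}

\begin{defn}
A \emph{concurrent game structure} consists of a finite set $\St$ of states, agents $\Agt=\{1,\dots,n\}$, a finite set $\Act$ of actions, non-empty sets $\avb(s,i)\subseteq\Act$, and a transition function $\tr$. A \emph{move} at $s$ is a tuple $\bar a\in\prod_i\avb(s,i)$, and it leads to the state $\tr(s,\bar a)$.
\end{defn}

The function $\tr$ is given as a table. If some move leads from $s$ to $s'$, then $(s,s')$ is an \emph{edge} and $s'$ is a \emph{successor} of $s$. A \emph{sink} is a state whose only successor is itself. \emph{Plays} and \emph{histories} are infinite and finite paths along edges. A \emph{strategy} of agent $i$ maps each history to an action available to her at its last state. Histories contain no actions.

\begin{defn}
For a move $\bar a$ at $s$ and a successor $s'\neq\tr(s,\bar a)$ of $s$, the set of \emph{suspects} is
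\[
\Susp(s,\bar a,s')=\{i\in\Agt\mid \tr(s,\langle\bar a_{-i},a'\rangle)=s'\text{ for some }a'\in\avb(s,i)\},
\]
where $\langle\bar a_{-i},a'\rangle$ is $\bar a$ with the action of $i$ replaced by $a'$. The \emph{ambiguity} of the structure is the largest size of such a set, or $0$ if there is none.
\end{defn}

A set of suspects may be empty. The ambiguity never exceeds the largest number of agents who have a choice at one state, so it is at most $1$ in turn-based games. Observed actions can be modelled by recording the last move in the state, and this also gives ambiguity at most $1$.

\subsection{Concurrent Games and Solution Concepts}

\paragraph{Quantitative Games}
A game adds an initial state $s_0$ and, for each agent $i$, a weight $w_i(s,s')$ on each edge. Numbers are written in binary. Each agent minimises her cost $\Cost_i(\rho)$, which is defined for a play $\rho$ in one of two ways.
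\begin{enumerate}
\item \emph{Shortest path:} The weights are in $\N$ and agent $i$ has a target set $T_i\subseteq\St$. Her cost is the sum of her weights up to the first visit to $T_i$, and is $\infty$ if there is no such visit. The game has \emph{unit weights} if all weights are $1$. This is the quantitative reachability objective of \cite{BBGRV,BBGT}.
\item \emph{Mean payoff:} The weights are rational and $\Cost_i(\rho)=\limsup_{m\to\infty}\frac1m\sum_{t<m}w_i(\rho[t],\rho[t+1])$. Negating the weights gives the usual $\liminf$ payoff, which is maximised.
\end{enumerate}

\paragraph{Subgame-Perfect and Relevant Equilibria}
A strategy profile $\bar\sigma$ extends each history $\eta$ to a unique play $\mathsf{Out}(\eta,\bar\sigma)$. Its \emph{outcome} from a state $s$ is $\mathsf{Out}(s,\bar\sigma)$.

\begin{defn}
A profile $\bar\sigma$ is an \emph{SPE from $s$} if, for every history $\eta$ starting at $s$, every agent $i$ and every strategy $\sigma_i'$,
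\[
\Cost_i(\mathsf{Out}(\eta,\bar\sigma))\le\Cost_i(\mathsf{Out}(\eta,\langle\bar\sigma_{-i},\sigma'_i\rangle)).
\]
An SPE of the game is an SPE from $s_0$.
\end{defn}

In economic terms these are the pure perfect public equilibria, with the state as the public signal. A play from $s_0$ is \emph{Pareto optimal} if its cost vector is minimal among the cost vectors of all plays from $s_0$.

\subsection{Rational Synthesis Problems}

The input of each problem includes a game.

\begin{prob}[\bf SPE Existence]
Does the game have an SPE?
\end{prob}

\begin{prob}[\bf Constrained SPE Existence]
Given a lower and an upper bound for each agent, possibly infinite, is there an SPE whose outcome has all its costs within these bounds?
\end{prob}

\begin{prob}[\bf Social Welfare Decision Problem ($\swdp$)]
For a shortest-path game and $m,\gamma\in\N$, is there an SPE in whose outcome either more than $m$ agents reach their targets, or exactly $m$ do so and their costs sum to at most $\gamma$? For a mean-payoff game and a rational $\gamma$, is there an SPE in whose outcome the costs sum to at most $\gamma$?
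\end{prob}

\begin{prob}[\bf Pareto Optimal Decision Problem ($\podp$)]
Is there an SPE whose outcome is Pareto optimal?
\end{prob}

The lexicographic notion of welfare follows \cite{BBGT}. Problem~1 is the special case of Problems~2 and~3 with vacuous thresholds.

\subsection{Suspects and Threats}
\label{sec:threats}

Fix a shortest-path game of ambiguity at most $k$. We record in each state the agents who are still waiting for their targets. Let $V$ be the set of pairs $v=(s,I)$ such that some history from $s_0$ ends in $s$ and avoids $T_i$ exactly for $i\in I$. We write $I(v)=I$. Moves, edges and suspects carry over to $V$. An edge $(v,v')$ has the weight vector $w(v,v')$ that agrees with the original weights on $I(v)$ and is $0$ elsewhere.

In this setting a \emph{path} is an infinite path in $V$. For a path $\pi$, let $c_i(\pi)=\infty$ if $i\in I(\pi[t])$ for all $t$. Otherwise let $c_i(\pi)$ be the total weight of $\pi$ for agent $i$, which is finite. Then $c(\pi)=w(\pi[0],\pi[1])+c(\pi_{\ge1})$. After a history ending in $v$, each agent's cost differs by a finite constant from her cost $c_i$ for the remaining path. We may therefore work in the game on $V$ with costs $c$.

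We add a symbol $\star$, read ``arbitrarily large'', with $m<\star<\infty$ for all $m\in\N$. Adding or subtracting a natural number leaves $\star$ and $\infty$ unchanged.

\begin{defn}
A \emph{threat} is a triple $(v,P,y)$ with $v\in V$, $P\subseteq\Agt$, $|P|\le k$ and $y\in(\N\cup\{\star,\infty\})^P$. Threats with the same $v$ and $P$ are ordered by $y$, and other threats are incomparable. A \emph{table} is a downward-closed set of threats.

A set $\Pi$ of paths \emph{realises} $(v,P,y)$ if, for every $m\in\N$, it contains a path $\pi$ from $v$ such that, for each $i\in P$, we have $c_i(\pi)\ge m$ if $y_i=\star$ and $c_i(\pi)\ge y_i$ otherwise. The table of all threats realised by $\Pi$ is $\Thr(\Pi)$.
\end{defn}

\begin{defn}
Let $D$ be a table. An edge $(v,v')$ is \emph{$D$-enforceable at cost $x$} if there is a move $\bar a$ leading from $v$ to $v'$ such that every successor $u\ne v'$ of $v$ satisfies
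\[
\bigl(u,\;P,\;(x\ominus w(v,u))|_P\bigr)\in D,\qquad\text{where }P=\Susp(v,\bar a,u).
\]
A path $\pi$ is \emph{$D$-consistent} if each edge $(\pi[t],\pi[t+1])$ is $D$-enforceable at cost $c(\pi_{\ge t})$. The set of these paths is $\Cons(D)$. A set $\Pi$ of paths is \emph{self-enforcing} if $\Pi\subseteq\Cons(\Thr(\Pi))$.
\end{defn}

The case $P=\emptyset$ is needed because an SPE must also be an equilibrium after several agents have deviated together.

\begin{prop}
\label{prop:self}
The set of all outcomes of SPE, from all states of $V$, is self-enforcing. Conversely, every path in a self-enforcing set is the outcome of an SPE from its first state.
\end{prop}

\begin{proof}
Let $\bar\sigma$ be an SPE with outcome $\pi$, let $\bar a$ be its move after $\pi[0,t]$, and let $u\ne\pi[t+1]$ be a successor of $\pi[t]$. After the history $\pi[0,t]\,u$, the profile continues as an SPE from $u$, say with outcome $\pi'$. Any suspect $i$ can bring about $u$ and then resume $\sigma_i$. The play then follows $\pi'$, whichever suspect it was. So $c_i(\pi_{\ge t})\le w_i(\pi[t],u)+c_i(\pi')$ for every suspect $i$, and $\pi'$ realises the required threat.

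Now let $\Pi$ be self-enforcing and $\pi\in\Pi$. We assign to each history a \emph{plan}, which is a suffix of a path in $\Pi$. The first plan is $\pi$. The agents play a move that enforces the first edge of the plan. If that edge is taken, the rest of the plan is kept. If another successor is reached, the new plan is a path in $\Pi$ that realises the corresponding threat.

Let $x(\eta)$ be the cost vector of the plan at $\eta$. Suppose that, after some history, all agents other than $i$ follow this profile. Each step from a history $\eta$ ending in $v$ to a state $u$ either follows the plan or has $i$ as a suspect. In both cases $x_i(\eta)\le w_i(v,u)+x_i(\eta u)$. If $i$ never reaches her target, she gains nothing. Otherwise we add these inequalities up to a history at which she has reached it, where $x_i=0$. The sum shows that she pays at least what the plan charged her.
\end{proof}

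\section{Relevant Subgame-Perfect Equilibria for Quantitative Games}

Our reductions have at least three agents and a sink $\goal$ that is good for all of them. They use two kinds of state. Agents who are not mentioned have a single action.

At a \emph{free state}, each of the agents $1$, $2$ and $3$ names a successor. If two of them agree, that successor is taken, and otherwise a fixed default successor is taken. No agent can alter the result of a unanimous move, so any successor can be enforced without suspects. No deviation has more than two suspects. Indeed, if two agents agree, the third cannot change the result. If all disagree, a successor other than the default cannot be brought about by the agent who named it, or by anyone if nobody named it.

A \emph{fork} belongs to a set $P$ of at least two agents. It has a \emph{main exit} $u_0$ and \emph{side exits} $u_1,\dots,u_p$, with $p\ge1$. Each agent in $P$ chooses a number in $\{0,\dots,p\}$. If all choose $0$, the next state is $u_0$. If exactly one choice is non-zero, and it is $j$, the next state is $u_j$. Otherwise it is $\goal$. When the main exit is planned, all agents in $P$ are suspects for each side exit, and nobody is a suspect for $\goal$. When a side exit is planned, some agent in $P$ can divert the play to $\goal$.

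\subsection{Shortest-Path Games}

\begin{theorem}
\label{thm:main}
For shortest-path games, each of Problems 1--4 is
\begin{enumerate}
\item $\Ack$-complete, and $\Ack$-hard already for unit weights;
\item $\FF_n$-complete on games with at most $n$ agents, for every fixed $n\ge3$;
\item $\FF_{k+1}$-complete on games of ambiguity at most $k$, for every fixed $k\ge2$;
\item elementary on games with at most two agents, and on games of ambiguity at most $1$.
\end{enumerate}
\end{theorem}

We first prove hardness and then give one algorithm that meets all the upper bounds.

\paragraph{Lower Bound}
A \emph{net} has counters $x_1,\dots,x_k$ ranging over $\N$, finitely many control states including $q_{\mathrm{in}}$ and $q_{\mathrm{halt}}$, and finitely many instructions. An instruction $\tau$ leads from a control state to a control state and has the form
\begin{equation}
\label{eq:instr}
\text{if }x_j\ge g\text{ then }x_{j'}:=\lfloor(\alpha x_j+\beta)/m\rfloor,
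\end{equation}
with integers $g,\alpha\ge0$, $m\ge1$ and $\beta\ge-\alpha g$. It is \emph{enabled} at $x\in\N^k$ if $x_j\ge g$, and then $\tau(x)$ denotes the new vector. Instructions are monotone: if $\tau$ is enabled at $x$ and $x'\ge x$, then it is enabled at $x'$ and $\tau(x')\ge\tau(x)$. Several instructions may leave a control state. The net \emph{halts} if some run from $(q_{\mathrm{in}},0)$ reaches $q_{\mathrm{halt}}$. In a \emph{reset net}, each instruction increments a counter, decrements a positive counter, sets a counter to $0$, or does nothing.

We use three known facts.
\begin{itemize}
\item Halting of reset nets is $\Ack$-hard. This is control-state reachability for vector addition systems with resets~\cite{Schnoebelen}; see also \cite[Section~3.2]{Schmitz}.
\item For $h\ge3$, it is $\FF_h$-complete to decide whether a deterministic Minsky machine $M$ halts, given that the sum of its counters stays at most $F_h(|M|)$~\cite[Section~2.3.2]{Schmitz}.
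\item Let $A_1(x)=2x$ and $A_{j+1}(x)=A_j^x(1)$. These functions are increasing, and $F_h(x)\le A_h(6x+5)$ for $h\ge1$~\cite[Section~4.1.1]{Schmitz}.
\end{itemize}

\begin{lem}
\label{lem:net}
For each $k\ge2$, halting of nets with $k$ counters is $\FF_{k+1}$-hard.
\end{lem}

\begin{proof}
We write nets as programs. An assignment carries the least guard that makes its value non-negative. The command \textbf{require} $x_j\ge1$ is $x_j:=x_j$ with guard $1$. A \textbf{loop} runs its body any number of times. Let $\Up_1$ be $x_1:=2x_1$, let $\Down_1$ be $x_1:=\lfloor x_1/2\rfloor$, and define
\begin{align*}
\Up_{j+1}:&\quad x_{j+1}:=x_1;\ \ x_1:=1;\ \ \textbf{loop}\,\{x_{j+1}:=x_{j+1}-1;\ \Up_j\},\\
\Down_{j+1}:&\quad x_{j+1}:=0;\ \ \textbf{loop}\,\{\Down_j;\ x_{j+1}:=x_{j+1}+1\};\ \ \textbf{require }x_1\ge1;\ \ x_1:=x_{j+1}.
\end{align*}
The programs $\Up_j$ and $\Down_j$ use only $x_1,\dots,x_j$. When started with $x_1=a$, they behave as follows.
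\begin{itemize}
\item $\Up_j$ ends with $x_1\le A_j(a)$, and it can attain equality.
\item $\Down_j$ ends with $A_j(x_1)\le a$. If $a=A_j(a')$, it can end with $x_1=a'$.
\end{itemize}
Both claims follow by induction on $j$. The loop of $\Up_{j+1}$ runs $m\le a$ times and leaves $x_1\le A_j^m(1)\le A_{j+1}(a)$. After $m$ rounds of the loop of $\Down_{j+1}$ we have $A_j^m(x_1)\le a$, so the test ensures $A_{j+1}(m)\le a$. The exact values are attained by running every subprogram exactly, for $a$ and $a'$ rounds respectively.

Let $M$ be a Minsky machine whose counters are bounded by $F_{k+1}(|M|)$. Put $r=6|M|+5$ and $Z=A_k^r(1)=A_{k+1}(r)$, so that its counters never exceed $Z$. Give each counter $\ell$ of $M$ its own prime $p_\ell$, and let $p$ be the product of these primes. The net has three phases. The first is
\[
x_1:=1;\ \ \Up_k\ (r\text{ times});\ \ x_2:=1;\ \ \textbf{loop}\,\{x_1:=x_1-1;\ x_2:=p\,x_2\};\ \ x_1:=1.
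\]
It ends with $x_1=1$ and $x_2\le p^Z$, and it can attain equality.

The second phase follows the control graph of $M$, guessing the result of each test. It uses these blocks.
\begin{center}
\begin{tabular}{ll}
increment $\ell$: & $x_1:=p_\ell x_1;\ \ x_2:=\lfloor x_2/p_\ell\rfloor$\\
$\ell$ is positive, decrement it: & $x_1:=\lfloor x_1/p_\ell\rfloor;\ \ x_2:=p_\ell x_2$\\
$\ell$ is zero: & choose $0<\varrho<p_\ell$;\ \ $x_1:=\lfloor(x_1-\varrho)/p_\ell\rfloor;\ \ x_1:=p_\ell x_1+\varrho$
\end{tabular}
\end{center}
After the halting instruction of $M$, it may run further decrement blocks. No block increases the product $x_1x_2$. If the product is positive, a block preserves it exactly when its division leaves no remainder.

The third phase, which ends in $q_{\mathrm{halt}}$, is
\begin{gather*}
\textbf{require }x_1\ge1;\ \ x_1:=0;\ \ \textbf{loop}\,\{x_2:=\lfloor x_2/p\rfloor;\ x_1:=x_1+1\};\\
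\textbf{require }x_2\ge1;\ \ \Down_k\ (r\text{ times});\ \ \textbf{require }x_1\ge1.
\end{gather*}
Its last test can succeed only if the displayed loop ran at least $Z$ times. So it can be completed only from $x_1\ge1$ and $x_2\ge p^Z$. It can be completed from $x_1=1$ and $x_2=p^Z$.

In a halting run of the net, the product therefore equals $p^Z$ before and after every block of the second phase, and all its divisions are exact. By induction on the number of blocks, the exponent of $p_\ell$ in $x_1$ is the value of counter $\ell$ and every guess is correct. Hence $M$ halts. Conversely, suppose $M$ halts. The net can compute $x_2=p^Z$ and simulate $M$ with exact divisions, since no counter exceeds $Z$. It then decrements all counters to zero, which restores $x_1=1$ and $x_2=p^Z$, and completes the third phase.
\end{proof}

The next lemma turns a run of a net into a chain of threats.

\begin{lem}
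\label{lem:game}
From a net with $k\ge2$ counters one can construct, in elementary time, a shortest-path game with $k+1$ agents and ambiguity at most $k$ such that:
\begin{enumerate}
\item if the net halts, the game has no SPE;
\item if the net does not halt, the game has an SPE with a Pareto optimal outcome.
\end{enumerate}
For a reset net, there is also such a game with $2k$ agents and unit weights.
\end{lem}

\begin{proof}
We treat both cases together, with $\eps=0$ for the general construction and $\eps=1$ for unit weights. By adding idle instructions, we may assume that some instruction leaves every control state. We add an idle instruction $\tau_0$, with guard $0$, from a new control state to $q_{\mathrm{in}}$.

A \emph{placement} $\iota$ assigns the counters to distinct agents. For each instruction $\tau$ of the form \eqref{eq:instr} and each placement $\iota$, we fix a next placement $\iota'$. If $\eps=0$, it gives counter $j'$ to the one agent not used by $\iota$ and keeps the other counters in place. If $\eps=1$, it uses the $k$ agents not used by $\iota$. For a cost vector $z$, we write $z_\iota=(z_{\iota(1)},\dots,z_{\iota(k)})$.

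\emph{Tails.} For each $\tau$ and $\iota$ we build a graph of free states, called a \emph{tail}. Measured from its first state, its plays have the following properties.
\begin{enumerate}
\item[(T1)] If $\tau$ is enabled at $x$, some play has a cost $z$ with $z_\iota=x+1$ and $z_{\iota'}=\tau(x)+1+2\eps$.
\item[(T2)] The cost $z$ of any play is at least $1$ for all agents. If $\tau$ is enabled at $x$ and $z_\iota\ge x+1$, then $z_{\iota'}\ge\tau(x)+1+2\eps$.
\end{enumerate}

Suppose $\eps=0$. Let $z(x)$ be the vector that gives $x_\ell+1$ to agent $\iota(\ell)$ and $\tau(x)_{j'}+1$ to the unused agent. Let $\mathbf e_j$ be the $j$-th unit vector. For each $\varrho\in\{0,\dots,m-1\}$, the first state has a route of weight $z((g+\varrho)\mathbf e_j)$ to a hub state. The hub has one cycle for each counter. For $\ell\ne j$, the cycle charges $1$ to $\iota(\ell)$. For $j$, it charges $m$ to $\iota(j)$ and $\alpha$ to the unused agent. Every route and cycle passes through a state of its own, and all other weights are $0$. The hub also has an edge to $\goal$, which is a target of every agent, and the tail contains no other targets. The plays that reach $\goal$ have exactly the costs $z(x')$ with $x'_j\ge g$. The others cost $\infty$ to everyone. This gives (T1), and (T2) follows from monotonicity.

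Suppose $\eps=1$. The tail is the synchronous product of several small graphs, with unit weights. A product state is a target of an agent if one of its components is. For a counter $\ell$ that $\tau$ changes by $\delta\in\{-1,0,1\}$, the component starts at a state with a self-loop. From there an edge leads to a target of $\iota(\ell)$, and a chain of $2+\delta$ further edges leads to a sink that is a target of $\iota'(\ell)$. If $\tau$ resets $\ell$, the target of $\iota(\ell)$ is a sink instead, and a separate component is a chain that reaches a target of $\iota'(\ell)$ after exactly $3$ steps. The vector $z_\iota$ ranges over all vectors with entries in $\{1,2,\dots,\infty\}$. Moreover $z_{\iota'(\ell)}$ equals $z_{\iota(\ell)}+2+\delta$, or $3$ after a reset. This gives (T1) and (T2).

\emph{The game.} For each $\tau$ and $\iota$ there is a free state $e(\tau,\iota)$, called an \emph{entry}. It offers up to three options.
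\begin{itemize}
\item There is an edge to $\goal$.
\item If $g\ge1$, there is an \emph{escape}. This is a chain of $g+2\eps$ edges of weight $1$ from the entry to a sink that is a target of $\iota(j)$ only.
\item If $\tau$ leads to a control state $q'\ne q_{\mathrm{halt}}$, there is an edge to a fork that belongs to the $k$ agents used by $\iota'$. Its main exit is the first state of the tail for $\tau$ and $\iota$. Its side exits are the entries $e(\tau',\iota')$, for the instructions $\tau'$ leaving $q'$.
\end{itemize}
Apart from escapes, edges that leave entries or forks have weight $\eps$ for all agents. Entries and forks are nobody's targets.

At the initial state $s_0$, agents $1$ and $2$ each choose a bit. If the bits differ, the play passes through a state $s_1$ to $e(\tau_0,\iota_0)$, where $\iota_0(\ell)=\ell$. If they agree, it enters a chain ending in a sink. We call this play $\pi_0$, and place targets on the chain so that $\pi_0$ costs $3+2\eps$ to agent $1$ and $1$ to everyone else. All these edges have weight $1$, as do the loops at $\goal$ and at the ends of escapes. Every other play costs agent $2$ at least $2$, so $\pi_0$ is Pareto optimal. The ambiguity is at most $k$.

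Call $x$ \emph{unsafe for $\tau$} if $\tau$ is enabled at $x$ and some run that begins by applying $\tau$ to $x$ reaches $q_{\mathrm{halt}}$. Otherwise call it \emph{safe for $\tau$}. The net halts exactly when $0$ is unsafe for $\tau_0$.

\emph{If the net halts.} The outcome of an SPE from an entry has one of three forms: it costs at most $2\eps$ to everyone, it takes the escape, or it passes through the fork directly into the tail. To see this, we need only consider an outcome that takes a side exit of the fork. Some agent could then divert the play to $\goal$, so her cost from the fork is at most $\eps$. If $\eps=1$ this is impossible, since the next entry is not a target. If $\eps=0$, her cost is $0$. The outcome then reaches $\goal$ without using a tail or an escape, and it costs $0$ to everyone.

We claim that if $x$ is unsafe for $\tau$, then no SPE from $e(\tau,\iota)$ has a cost $z$ with $z_\iota\ge x+1+2\eps$. We use induction on the length of a shortest run witnessing that $x$ is unsafe. Suppose there is such an SPE. Its outcome does not have the first form. It does not take the escape, because $g+2\eps<x_j+1+2\eps$. So it passes through the fork into the tail. In particular, $\tau$ does not lead to $q_{\mathrm{halt}}$, and the run continues with an instruction $\tau'$. By (T2), the agents used by $\iota'$ pay at least $\tau(x)+1+2\eps$ in the tail. Each of them could instead move the play from the fork to $e(\tau',\iota')$, along an edge of the same weight. The same SPE follows whoever does so. Its cost $z'$ must therefore satisfy $z'_{\iota'}\ge\tau(x)+1+2\eps$. But $\tau(x)$ is unsafe for $\tau'$ with a shorter run, a contradiction.

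Apply the claim to $\tau_0$ and $x=0$. The entry $e(\tau_0,\iota_0)$ has no escape, and by (T2) an outcome that enters its tail costs at least $1+2\eps$ to everyone. So every SPE from this entry costs at most $2\eps$ to everyone. In an SPE of the whole game, the continuation through $s_1$ would thus cost each agent between $2$ and $2+2\eps$ in total. If the bits agree at $s_0$, agent $1$ gains by changing hers. If they differ, agent $2$ gains. Hence there is no SPE.

\emph{If the net does not halt.} Let $\Pi$ contain the following paths:
\begin{enumerate}
\item[(a)] all paths that start inside a tail, an escape or the chain of $\pi_0$, or at $\goal$;
\item[(b)] for each entry and each fork, the path that moves straight to $\goal$;
\item[(c)] for each entry $e(\tau,\iota)$ and each $x$ safe for $\tau$, the escape if $\tau$ is not enabled at $x$, and otherwise the path through the fork into the tail given by (T1);
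\item[(d)] the play $\pi_0$, and the path from $s_1$ that continues as in (c) for $e(\tau_0,\iota_0)$ and $x=0$.
\end{enumerate}
The path in (c) has a cost $z$ with $z_\iota\ge x+1+2\eps$. For an escape, this holds because $x_j<g$ and all agents other than $\iota(j)$ pay $\infty$.

We check that $\Pi$ is self-enforcing. Some path in $\Pi$ starts at each state of $V$, so $\Pi$ realises all threats with $P=\emptyset$ or $y=0$. These suffice at free states, at states with one successor, and for an edge from a fork to $\goal$. Consider the edge from the fork into the tail in (c). The threat required at a side exit $e(\tau',\iota')$ is $\tau(x)+1+2\eps$ on the agents used by $\iota'$. Since $\tau(x)$ is safe for $\tau'$, another path in (c) realises it. Finally, the path from $s_1$ in (d) costs $2+2\eps$ to agents $1$ and $2$, which enforces the first edge of $\pi_0$. By Proposition~\ref{prop:self}, $\pi_0$ is the outcome of an SPE.
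\end{proof}

Lemma~\ref{lem:game} reduces non-halting of nets to each of the four problems. Together with Lemma~\ref{lem:net} and the hardness of reset nets, it gives all the lower bounds in Theorem~\ref{thm:main}.

\paragraph{Upper Bound}
Fix an instance of size $N$ with $n$ agents and ambiguity $k$. Let $W\ge1$ bound the weights, with $W\le2^N$, and use the notation of Section~\ref{sec:threats}. Let $D_0$ be the table of all threats, and put
\[
D_{j+1}=\Thr(\Cons(D_j)).
\]
Both operators are monotone, so $D_0\supseteq D_1\supseteq\cdots$.

\begin{lem}
\label{lem:fix}
If $D_{j+1}=D_j$, then $\Cons(D_j)$ is the set of all SPE outcomes.
\end{lem}

\begin{proof}
The hypothesis makes $\Cons(D_j)$ self-enforcing, so its paths are SPE outcomes. Let $\Pi$ be the set of all SPE outcomes, which is also self-enforcing. If $\Thr(\Pi)\subseteq D_i$, then $\Pi\subseteq\Cons(D_i)$ and hence $\Thr(\Pi)\subseteq D_{i+1}$. By induction, $\Pi\subseteq\Cons(D_j)$.
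\end{proof}

Tables are infinite, so we need a finite representation. For a vector or threat $y$ and $B\in\N$, let $y\up B$ be obtained by replacing every natural component that is at least $B$ by $\star$. The \emph{rank} of a threat is the number of its components that lie in $\N$.

\begin{defn}
A number $B$ is an \emph{$\ell$-threshold} of a table $D$ if $\theta\up B\in D$ for every $\theta\in D$ of rank at most $\ell$. A \emph{threshold} is an $n$-threshold.
\end{defn}

Any number above an $\ell$-threshold is again one, and $0$ is a threshold of $D_0$. If $B$ is a threshold of $D$, then $\theta\in D$ if and only if $\theta\up B\in D$. So $D$ is represented by a subset of the at most $|V|2^n(B+2)^n$ threats of the form $\theta\up B$. Its least threshold can be read off this representation.

\begin{lem}
\label{lem:compute}
Given a table $D$ with threshold $B$, a number $C\ge B+W$ and $v\in V$, the set
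\[
Z_C(D,v)=\{c(\pi)\up C\mid \pi\in\Cons(D)\text{ starts at }v\}
\]
can be computed in time elementary in $N+C$.
\end{lem}

\begin{proof}
Build a finite graph whose nodes are the pairs $(u,z)$ with $u\in V$, $z\in\{0,\dots,C-1,\star,\infty\}^n$, and $z_i=0$ for $i\notin I(u)$. There is an edge from $(u,z)$ to $(u',z')$ if $(u,u')$ is $D$-enforceable at cost $z$ and $z=(w(u,u')+z')\up C$. Call $(u,z)$ \emph{final} if $z_i=\infty$ for all $i\in I(u)$ and an infinite path starts at $(u,z)$. We show that $z\in Z_C(D,v)$ exactly when $(v,z)$ can reach a final node.

For every weight vector $w$ we have $(x\ominus w)\up B=((x\up C)\ominus w)\up B$. Hence an edge is $D$-enforceable at cost $x$ exactly when it is so at cost $x\up C$. Labelling each position $t$ of a $D$-consistent path $\pi$ by $c(\pi_{\ge t})\up C$ therefore gives a path in the graph. Its nodes are final once $I(\pi[t])$ has stabilised.

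Conversely, take an infinite path of the graph through a final node, and let $\pi$ be its projection to $V$. The set of agents labelled $\infty$ is constant along it, so these agents never reach their targets. Hence the labels equal $c(\pi_{\ge t})$ from the final node on. By backward induction, all labels equal $c(\pi_{\ge t})\up C$. Thus $\pi$ is $D$-consistent.
\end{proof}

The next two lemmas control the thresholds. In the first, the increase depends only on a threshold for the threats of rank below $n$. This is what gives $\FF_n$ rather than $\FF_{n+1}$ for $n$ agents.

\begin{lem}
\label{lem:pump}
Let $B$ be a threshold of $D$, and let $b\le B$ be an $(n-1)$-threshold of $D$. Then $B+\Delta(b)$ is a threshold of $\Thr(\Cons(D))$, where $\Delta(b)=W+W|V|(b+W+2)^n$.
\end{lem}

\begin{proof}
Let $\pi$ be $D$-consistent, with $B+\Delta(b)\le c_i(\pi)<\infty$ for some agent $i$. We construct $D$-consistent paths from the same state on which no cost is lower and the cost of $i$ is arbitrarily large. Applying this to one agent after another proves the lemma.

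Write $x^t=c(\pi_{\ge t})$. The number $x_i^t$ decreases to $0$ in steps of at most $W$. So it takes more than $|V|(b+W+2)^n$ distinct values that are at least $B+W$. Hence there are $t<t'$ with
\[
\pi[t]=\pi[t'],\qquad x^t\up(b+W)=x^{t'}\up(b+W),\qquad x_i^t>x_i^{t'}\ge B+W.
\]
Let $\delta$ be the weight vector of the cycle between $t$ and $t'$. Then $\delta_i>0$. Every agent $\ell$ with finite cost and $\delta_\ell>0$ has $x^{t'}_\ell\ge b+W$, by the second equation.

Repeating the cycle $m$ more times gives a path $\pi'$ of cost $c(\pi)+m\delta$. We show that it is $D$-consistent. Each edge of $\pi'$ is a copy of the edge of $\pi$ at some position $s$, and its remaining cost is $x^s+\mu\delta$, where $\mu=0$ unless $s<t'$. So let $s<t'$. We use the same move as in $\pi$. Let $\theta=(u,P,y)\in D$ be one of the threats that this move requires at cost $x^s$.

We claim that $\theta\up b\in D$. If $i\notin P$, then $\theta$ has rank at most $n-1$ and the claim holds. If $i\in P$, then $y_i\ge B$. So $\theta\up B$ lies in $D$ and has rank at most $n-1$, and therefore $(\theta\up B)\up b=\theta\up b$ lies in $D$.

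The threat required at cost $x^s+\mu\delta$ differs from $\theta$ only in natural components $y_\ell$ with $\delta_\ell>0$. These are at least $b$ and they remain finite. The new threat is thus below $\theta\up b$, and it belongs to $D$.
\end{proof}

\begin{lem}
\label{lem:inherit}
If two tables $D'\subseteq D$ contain the same threats of rank less than $\ell$, then every $\ell$-threshold of $D$ is an $\ell$-threshold of $D'$.
\end{lem}

\begin{proof}
Let $B$ be an $\ell$-threshold of $D$, and let $\theta\in D'$ have rank at most $\ell$. Then $\theta\up B\in D$. This threat either equals $\theta$ or has rank less than $\ell$. In both cases it is in $D'$.
\end{proof}

A sequence $y_0,y_1,\dots$ in a partial order is \emph{bad} if there are no $m<m'$ with $y_m\le y_{m'}$. The following is a variant of the bounds in \cite{FFSS}. We include a proof because we need it to be uniform in all parameters.

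\begin{lem}
\label{lem:bad}
For every increasing elementary function $f$ there is an elementary function $p$ with the following property. Let $d\ge1$, and consider a disjoint union of $r$ sets of the form $\N^{d'}$ with $d'\le d$. A bad sequence in this union, in which each $y_m$ has all its components below $f(N+m)$, has length at most $F_{d+2}(p(N+r+d))$.
\end{lem}

\begin{proof}
Put $t_0=N+r+d$, and say that $y_m$ arrives at time $t_0+m$. A \emph{flat} is a subset of one of the $r$ sets obtained by fixing some components. Its dimension is the number of free components. We maintain a list of flats that covers all terms still to arrive, starting with the $r$ sets themselves. When $y_m$ arrives, we remove a flat that contains it. In its place we put all flats obtained from it by fixing one free component to a value below that of $y_m$. Since the sequence is bad, the list remains a cover. At time $t$ it has at most $\varphi(t)=t+t^2f(t)$ members.

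Define $G_0(t)=t+1$ and $G_{j+1}(t)=G_j^{\varphi(t)+1}(t)$. We claim that, if terms arrive throughout the interval $[t,G_j(t))$, then a flat of dimension at least $j$ is removed during it. This is clear for $j=0$. The interval for $j+1$ consists of $\varphi(t)+1$ intervals for $j$. If no flat of dimension above $j$ is removed in it, then no flat of dimension $j$ is created, while $\varphi(t)+1$ of them are removed. This is impossible, which proves the claim. No flat has dimension $d+1$, so the length is at most $G_{d+1}(t_0)$.

Since $\varphi$ is elementary and $F_2(x)\ge2x$, there is a constant $a\ge1$ with $t+a(\varphi(t)+1)\le F_2^{a-1}(t)$ for all $t\ge1$. Then $G_1(t)\le F_2^a(t)$. If $G_j(t)\le F_{j+1}^a(t)$ for all $t\ge1$, then
\[
G_{j+1}(t)\le F_{j+1}^{a(\varphi(t)+1)}(t)\le F_{j+2}\bigl(t+a(\varphi(t)+1)\bigr)\le F_{j+2}^a(t).
\]
So these inequalities hold for all $j\ge1$. Take $j=d$ and $p(t)=t+a(\varphi(t)+1)$.
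\end{proof}

\begin{lem}
\label{lem:time}
Let $h=\min(n,k+1)$. The sequence $(D_j)$ stabilises. Its limit can be computed in elementary time if $h\le2$, and in time $F_h(p(N))$ if $h\ge3$. Here $p$ is an elementary function that does not depend on $h$.
\end{lem}

\begin{proof}
Divide the sequence into \emph{epochs}, the maximal runs of consecutive tables that contain the same threats of rank less than $h-1$. Let $b$ be a threshold of the first table of an epoch. By Lemma~\ref{lem:inherit}, it is an $(h-1)$-threshold throughout the epoch. All threats have rank at most $k$, and $h-1=\min(n-1,k)$. So $b$ is an $(n-1)$-threshold throughout the epoch.

Consider a step from a table $D_j$ of this epoch to $D_{j+1}$. If it removes only threats of rank $n$, it preserves every threshold, by Lemma~\ref{lem:inherit}. Otherwise it removes a threat $\theta$ of rank at most $n-1$. It then also removes $\theta\up b$, which belongs to $D_j$ and lies above $\theta$. There are at most $|V|2^n(b+2)^n$ steps of this second kind. By Lemma~\ref{lem:pump}, each of them adds at most $\Delta(b)$ to a threshold $B\ge b$. Hence
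\[
\Gamma(b)=b+|V|2^n(b+2)^n\Delta(b)
\]
is a threshold of all tables of the epoch and of the first table of the next one.

Number the epochs from $0$ and let $b_m=\Gamma^m(0)$, a threshold of the first table of epoch $m$. We have $\Gamma(b)\le(2^N(b+2))^{O(N)}$. So $b_m\le f(N+m)$ for a fixed increasing elementary function $f$.

The step that ends epoch $m$ removes a threat $\theta$ of rank at most $h-2$. As above, it also removes $\theta_m=\theta\up b_m$. This threat has rank at most $h-2$, and its natural components are below $b_m$. For $m<m'$, the threat $\theta_{m'}$ belongs to a table that excludes $\theta_m$. So the sequence $(\theta_m)$ is bad. Group the threats of rank at most $h-2$ by their state, their set $P$, and the positions of $\star$ and $\infty$. There are $r\le|V|4^n$ groups, each a copy of $\N^{d'}$ with $d'\le h-2$. If $h\le2$, there are therefore at most $r+1$ epochs. If $h\ge3$, Lemma~\ref{lem:bad} bounds the number of epochs by $F_h$ of an elementary function of $N$.

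Let $E$ be the number of epochs. All tables have threshold $b_E$, so the sequence stabilises within $|V|2^n(b_E+2)^n$ steps. To perform a step, let $B$ be the least threshold of $D_j$ and put $C=B+\Delta(B)$. By Lemma~\ref{lem:pump}, $C$ is a threshold of $D_{j+1}$. To test a threat of the form $\theta\up C$ for membership in $D_{j+1}$, replace each $\star$ by $C$, which does not affect membership. The resulting threat $(v,P,y)$ is in $D_{j+1}$ exactly when some $z\in Z_C(D_j,v)$ has $z|_P\ge y$. Lemma~\ref{lem:compute} decides this.

The total time is elementary in $N+E$. The stated bound follows because $F_2^a(F_h(x))\le F_h(x+a)$ for $h\ge3$.
\end{proof}

It remains to extract the answers. Let $D_*$ be the limit table, $B$ its least threshold, and $v_0\in V$ the initial state. Take the least $C$ that exceeds $B+W$, $W|V|$ and every finite bound in the instance. By Lemma~\ref{lem:fix}, the set $Z=Z_C(D_*,v_0)$ consists of the cost vectors of all SPE of the game, with each finite cost of at least $C$ shown as $\star$. An SPE exists exactly when $Z\ne\emptyset$. A cost shown as $\star$ is finite and exceeds every finite bound, so $Z$ also decides Constrained SPE Existence.

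\paragraph{Social Welfare Problem}
For $z\in Z$, the agents who reach their targets are those with $z_i\ne\infty$. If one of them has $z_i=\star$, their total cost exceeds $\gamma$. Otherwise it is the sum of their entries. So $Z$ decides $\swdp$.

\paragraph{Pareto Optimal Decision Problem}
Take any path from $v_0$, and remove cycles from its prefix up to the position where the set of waiting agents stabilises. No cost increases, and every finite cost becomes at most $W|V|<C$. Every path is $D_0$-consistent. Hence the Pareto optimal cost vectors are the minimal elements among the $\star$-free vectors of $Z_C(D_0,v_0)$. We decide $\podp$ by checking whether one of them lies in $Z$.

These computations take time elementary in $N+C$, so the bounds of Lemma~\ref{lem:time} hold for all four problems. This proves the upper bounds in parts 2--4 of Theorem~\ref{thm:main}. For part~1, we have $h\le N$, and so $F_h(p(N))\le F_\omega(p(N)+N)$. The proof of the theorem is complete.

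\subsection{Mean-Payoff Games}

The algorithm above terminates because bad sequences of vectors of natural numbers are finite. Mean-payoff costs include the infinite antichain of pairs $(x,-x)$. A threat against two suspects can use such a pair to carry a number without loss.

\begin{theorem}
\label{thm:mp}
Problems 1--4 are undecidable for mean-payoff games with three agents and ambiguity $2$.
\end{theorem}

A \emph{scaling system} has a finite set $Q$ and finitely many rules $(q,J,\lambda,S)$. Here $q\in Q$, $J\subseteq[0,1]$ is a closed interval with rational endpoints, $\lambda>0$ is a rational with $\lambda J\subseteq[0,1]$, and $\emptyset\ne S\subseteq Q$. A family $(X_q)_{q\in Q}$ of subsets of $[0,1]$ is \emph{supported} if, for each $q$ and each $x\in X_q$, some rule $(q,J,\lambda,S)$ has $x\in J$ and $\lambda x\in X_{q'}$ for all $q'\in S$. The union $(X_q^*)$ of all supported families is supported.

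\begin{lem}
\label{lem:scale}
Given a scaling system and an element $q_0$ whose only rule has $J=\{1\}$, it is undecidable whether $1\in X^*_{q_0}$.
\end{lem}

\begin{proof}
We reduce from non-halting of deterministic two-counter machines~\cite{Minsky}, encoding counter values $a,b$ by $2^{-a}3^{-b}$. Include an element $\top$ with the rule $(\top,[0,1],1,\{\top\})$. For each non-empty $H\subseteq\{2,3\}$, include an element $q_H$ with the rules
\[
(q_H,\{1\},1,\{\top\})\quad\text{and}\quad(q_H,[0,1/p],p,\{q_H\})\ \text{ for }p\in H.
\]
A positive number can be multiplied by $2$ or $3$ only finitely often within $[0,1]$. So $x>0$ lies in $X^*_{q_H}$ exactly when $1/x$ is an integer with all its prime factors in $H$.

Each instruction $q$ of the machine is also an element. Let $p$ be the prime of the counter it uses, and let $p'$ be the other prime. An increment followed by $q'$ has the rule $(q,[0,1],1/p,\{q'\})$. An instruction that goes to $q'$ if the counter is zero, and otherwise decrements it and goes to $q''$, has the rules
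\[
(q,[0,1],1,\{q',q_{\{p'\}}\})\quad\text{and}\quad(q,[0,1/p],p,\{q'',q_{\{2,3\}}\}).
\]
The halting instruction has no rule. At $x=2^{-a}3^{-b}$, the elements $q_H$ permit exactly the rule for the correct branch. Finally, let $q_0$ have the rule $(q_0,\{1\},1,\{q_{\mathrm{in}}\})$, where $q_{\mathrm{in}}$ is the first instruction. Then $1\in X^*_{q_0}$ if and only if the machine runs forever from zero counters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mp}]
From an instance of Lemma~\ref{lem:scale} we build a game that has an SPE with a Pareto optimal outcome if $1\in X^*_{q_0}$, and has no SPE otherwise. This proves the theorem for all four problems.

\emph{The game.} For each $q\in Q$ and each ordered pair $(i,j)$ of distinct agents, there is a free state $e(q,i,j)$, called an entry. Let $\ell$ be the third agent. For each rule $(q,J,\lambda,S)$, this entry has two forks and two tails.
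\begin{itemize}
\item The first fork belongs to $\{\ell,j\}$. Its main exit enters the first tail, and its only side exit is the second fork.
\item The second fork belongs to $\{\ell,i\}$. Its main exit enters the second tail, and its side exits are the entries $e(q',\ell,i)$ for $q'\in S$.
\end{itemize}
The successors of the entry are $\goal$ and its first forks. Each tail consists of two free states, labelled by the endpoints of $J$, with all four edges among them. An edge that leaves a state labelled $\xi$ has the following weights.
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
 & agent $i$ & agent $j$ & agent $\ell$\\
\hline
first tail & $\xi$ & $-\xi$ & $\lambda\xi$\\
second tail & $-\lambda\xi$ & $-\xi$ & $\lambda\xi$\\
\hline
\end{tabular}
\end{center}
At the initial state, agents $1$ and $2$ each choose a bit. If the bits differ, the next state is $e(q_0,1,2)$. If they agree, it is a sink whose loop has weights $(1,-3,0)$, and we call this play $\pi_0$. The loop at $\goal$ has weight $-2$ for all agents. Every remaining edge has weight $2$ for all agents. The ambiguity is $2$.

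A play from an entry or a fork costs $-2$ to everyone if it reaches $\goal$. It has all its costs in $[-1,1]$ if it enters a tail. Otherwise it costs $2$ to everyone. Only $\pi_0$ costs agent $2$ less than $-2$, so $\pi_0$ is Pareto optimal.

\emph{If $1\notin X^*_{q_0}$.} The outcome of an SPE from a fork either reaches $\goal$ or takes the main exit at once. Indeed, if it takes a side exit, some agent could have diverted it to $\goal$. Her cost is then $-2$, so the outcome reaches $\goal$.

Let $Y_q$ be the set of $x\in[0,1]$ such that, for some pair $(i,j)$, some SPE from $e(q,i,j)$ costs at least $x$ to $i$ and at least $-x$ to $j$. We show that $(Y_q)$ is supported. The outcome of such an SPE avoids $\goal$, so it enters the first tail of some rule $(q,J,\lambda,S)$. Let $\xi^-,\xi^+\in J$ be the lower and upper limits of the average label along it. The costs of $i,j,\ell$ are $\xi^+,-\xi^-,\lambda\xi^+$. Thus $\xi^-\le x\le\xi^+$, and in particular $x\in J$.

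Each of $\ell$ and $j$ can divert the play to the second fork. The SPE that follows must therefore cost at least $\lambda x$ to $\ell$ and at least $-x$ to $j$. Its outcome avoids $\goal$ and enters the second tail. There the cost of $i$ is $\lambda$ times that of $j$, so it is at least $-\lambda x$. Each of $\ell$ and $i$ can in turn divert the play to $e(q',\ell,i)$, for any $q'\in S$. The SPE that follows costs at least $\lambda x$ to $\ell$ and at least $-\lambda x$ to $i$. Hence $\lambda x\in Y_{q'}$. So $(Y_q)$ is supported, and $1\notin Y_{q_0}$.

Every play in the first tail of $e(q_0,1,2)$ costs $1$ to agent $1$ and $-1$ to agent $2$. Since $1\notin Y_{q_0}$, every SPE from this entry reaches $\goal$. If the bits agree at the initial state, agent $1$ can lower her cost from $1$ to $-2$. If they differ, agent $2$ can lower hers from $-2$ to $-3$. Hence there is no SPE.

\emph{If $1\in X^*_{q_0}$.} We define a profile by plans, as in Proposition~\ref{prop:self}. Votes at free states are unanimous. For each $q$ and each $x\in X^*_q$, fix a rule $(q,J,\lambda,S)$ that supports $x$, and a sequence of endpoints of $J$ whose averages converge to $x$. The \emph{$x$-plan} at $e(q,i,j)$ passes through the first fork of this rule and follows this sequence in the first tail. Plans are assigned as follows.
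\begin{itemize}
\item The initial plan is $\pi_0$. If the play moves to $e(q_0,1,2)$ instead, the new plan is the $1$-plan.
\item If the play leaves an $x$-plan by the side exit of its first fork, the new plan enters the second tail and follows the same sequence there.
\item If the play leaves that plan by a side exit $e(q',\ell,i)$, the new plan is the $\lambda x$-plan at this entry.
\item After any other departure from a plan, the new plan moves straight to $\goal$ if the current state is an entry or a fork. It is arbitrary otherwise.
\end{itemize}

A unilateral departure never lowers the planned cost of the agent responsible. At the initial state, the costs of agents $1$ and $2$ change from $1,-3$ to $1,-1$. At the first fork of an $x$-plan, the costs of $\ell$ and $j$ stay at $\lambda x$ and $-x$. At the second fork, those of $\ell$ and $i$ stay at $\lambda x$ and $-\lambda x$. A plan that moves to $\goal$ already has the least available cost. At free states no unilateral departure is possible.

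Now let one agent deviate, possibly infinitely often, after any history. If the play stays among entries and forks forever, she pays $2$, which is more than any plan charges. Otherwise it enters a tail or a sink after finitely many departures, and follows the plan from then on. Mean payoff ignores finite prefixes, so she pays the cost of this last plan and gains nothing. The profile is thus an SPE with outcome $\pi_0$.
\end{proof}

\section{Conclusion}

When agents cannot tell who deviated, credible threats can carry out a computation. For pure strategies and shortest-path objectives with non-negative weights, this computation is monotone. The relevant equilibrium problems are then decidable, and their level in the fast-growing hierarchy is set by the number of agents and the ambiguity. For mean-payoff objectives the computation can be exact, and three agents make the problems undecidable.

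Several cases remain open. For two agents we do not know the exact elementary complexity of the shortest-path problems, or whether the mean-payoff problems are decidable. Our $\FF_n$ lower bound uses weights other than $1$, including $0$, so the exact level for unit weights and a fixed number of agents is also open. Finally, we have not treated discounted-sum objectives.

\end{document}
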